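# An FPTAS that cannot be made strongly polynomial, assuming the slice-wise polynomial space conjecture

Claude

*Autonomous unpublished manuscript*

**keywords:** Approximation algorithms; Scheduling; Strongly polynomial time; Space complexity

## 1 Introduction

Suppose that $n$ jobs are to be processed without preemption on a fixed number $m$ of identical machines, all available from time zero. The jobs deteriorate: if job $j$ starts at time $t$, it takes $a_j+b_jt$ time units, where $a_j$ and $b_j$ are positive rationals. Waiting never helps, so a schedule $S$ is a choice of a job sequence for each machine. A machine with sequence $j_1,\dots,j_k$ finishes at time

$$\sum_{i=1}^{k} a_{j_i}\prod_{l=i+1}^{k}(1+b_{j_l}). \tag{1}$$

Problem $(\mathrm D_m)$ asks for a schedule that minimizes the makespan $C(S)$, the largest of these times. We write $L$ for the total number of bits in the numerators and denominators of the data. Logarithms are binary unless a base is shown.

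An *$\alpha$-approximation algorithm* returns a schedule whose makespan is at most $\alpha$ times the optimum. Kang–Ng [15] gave a *fully polynomial-time approximation scheme* (FPTAS) for $(\mathrm D_m)$, that is, a $(1+\varepsilon)$-approximation algorithm whose running time is polynomial in $L$ and $1/\varepsilon$. An FPTAS is *strongly polynomial* if, in addition, its number of arithmetic and other steps is polynomial in $n$ and $1/\varepsilon$ alone.

Many schemes have been made strongly polynomial. Kabasawa–Murata–Shigeno [13] did so for the FPTAS of Kellerer–Strusevich [16] for weighted tardiness with a common due date. They used the fact that subset sums occupy few orders of magnitude, and they proposed carrying the idea to other scheduling and partitioning problems. Alon–Halman [2] later built a general framework for such schemes, but for a makespan problem with deteriorating jobs it gives only a weakly polynomial one. This raises the question whether the dependence on $L$ can always be removed from an FPTAS obtained by trimming a dynamic program.

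We show that it cannot, assuming the slice-wise polynomial space conjecture of Pilipczuk–Wrochna [20]. We use the usual deterministic arithmetic model, in which rounding a long number or taking a greatest common divisor is not a single step. **For every $m\ge3$, problem $(\mathrm D_m)$ then has no strongly polynomial approximation algorithm, even with ratio $2^{L^{1-\eta}}$ for a fixed $\eta>0$** (Theorem 8). An arbitrary schedule already has ratio at most $n2^L$. The bound survives if the number of steps may contain any power of $\log L$, and it also holds for one machine with two maintenance stops. We know of no earlier result of this kind for a scheduling problem.

The proof connects strong polynomiality with memory. We show that a strongly polynomial algorithm can be run on succinctly described numbers without writing them down, in time polynomial in $L$ and in space polynomial in $n$ and $\log L$ (Theorem 3). It then suffices to exhibit a dynamic program that needs its table.

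For this we use the classical problem $(\mathrm F_m)$. Given positive integer processing times $p_j$ with sum $P$, and positive integer deadlines $d_j\le P$, it asks whether all deadlines can be met on $m$ identical machines. Under the same conjecture, **$(\mathrm F_m)$ can be solved in pseudopolynomial time and polynomial space simultaneously if and only if $m\le2$** (Theorems 6 and 13). The algorithm for two machines is unconditional, and it also solves the weighted tardy jobs problem of Lawler–Moore [18] within these resources. The existence of a strongly polynomial FPTAS for $(\mathrm D_2)$ remains open.

Section 2 reviews the FPTAS, the model and the conjecture. Section 3 gives the simulation, Section 4 proves the lower bounds, and Section 5 treats two machines.

## 2 Previous Work

On one machine, it is optimal to process the jobs in non-decreasing order of $a_j/b_j$; see Browne–Yechiali [8]. Index the jobs in this order. Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(2n)$. The partitioning technique of Kovalyov–Kubiak [17] gives an FPTAS of the following form.

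**step 0** Let $V$ consist of the zero vector of dimension $m$, and set $j=1$.

**step 1** Replace each $y\in V$ by the $m$ vectors obtained by changing one coordinate $y_i$ to $(1+b_j)y_i+a_j$.

**step 2** Group the vectors by the values $\lceil\log_{1+\delta}y_i\rceil$ $(i=1,\dots,m)$, treating $y_i=0$ as a separate value. Keep one vector from each group. If $j<n$, increase $j$ and return to step 1.

**step 3** Output the schedule of a best vector in $V$.

Each round loses a factor of at most $1+\delta$ in every coordinate, and $(1+\delta)^n\le1+\varepsilon$. Put $\Lambda=\sum_j\log(1+b_j)\le L$. By (1), a nonzero coordinate lies in one of the $n$ intervals $[a_j,\,n2^\Lambda a_j]$. Hence it takes $\mathrm O((n^2/\varepsilon)(\Lambda+\log 2n))$ rounded values. Counting orders of magnitude, in the spirit of [13], thus removes the $a_j$ from the number of groups. Only $\Lambda$ remains.

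We use the arithmetic model of Grötschel–Lovász–Schrijver [11] in the following form. An *arithmetic algorithm* is a deterministic Turing machine equipped with a growing list of integer registers. Initially $n$ is on the tape and the numerical data are in registers. A fraction is held as a pair of integers and is not reduced automatically. A *step* is one of the following:

- an ordinary move of the Turing machine;
- creating a register holding $1$, or the sum, difference, product or exact quotient of two registers named on the tape;
- reading the sign of a register.

The schedule is output on the tape. The algorithm is *strongly polynomial* if it takes $n^{\mathrm O(1)}$ steps and all its registers have $L^{\mathrm O(1)}$ bits. For fixed $\varepsilon$, a rounding such as that in step 2 has a result of magnitude $L^{\mathrm O(1)}$. Binary search performs it in $(\log L)^{\mathrm O(1)}$ steps, so our lower bound allows such roundings.

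Hochbaum [12] ruled out strongly polynomial algorithms for nonlinear resource allocation. In that problem, unlike ours, the number of feasible solutions is not bounded in terms of $n$. Bringmann–Künnemann–Węgrzycki [6] gave evidence that strongly polynomial approximation can cost an extra polynomial factor, by placing the data of an exact problem in exponents. We use the same device in Lemma 7.

NP-hardness of the exact problem would not suffice for our purpose. It would only show that exact arithmetic on exponentially long numbers can solve NP-hard problems. Bürgisser–Jindal [9] proved that, with randomization and under a conjecture on radicals of polynomials, such arithmetic can indeed do so.

Our assumption concerns space instead. It was formulated by Pilipczuk–Wrochna [20, Conjecture 1], and it underlies the theory of XNLP-completeness [4].

**Slice-wise polynomial space conjecture.** *There is no computable function $f$ for which a longest common subsequence of $k$ strings of total length $N$ can be found in time $N^{f(k)}$ and space $f(k)N^{\mathrm O(1)}$.*

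A *path decomposition* of a graph is a sequence of vertex sets, called bags, that covers every vertex and every edge, and in which the bags containing any given vertex are consecutive. Its *width* is the largest bag size minus one. Call a function $h\ge1$ *admissible* if it is computable, non-decreasing and unbounded. We use only the following consequence of the conjecture.

**Lemma 1** ([20], Theorem 2) *Assume the conjecture, and let $h$ be admissible. No algorithm decides 3-colorability of a graph, given with a path decomposition of width $s$, in time $2^{\mathrm O(s)}N^{\mathrm O(1)}$ and space $2^{\mathrm O(s/h(s))}N^{\mathrm O(1)}$, where $N$ is the input length.* ∎

Some dynamic programs do not need their tables. Lokshtanov–Nederlof [19] solved the subset sum and knapsack problems in pseudopolynomial time and polynomial space by evaluating generating functions. Kane [14] obtained a related algorithm working modulo small primes. These problems constrain only final sums, whereas deadlines also constrain partial sums.

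## 3 Small Space Simulation

We first recover the sign of an integer from its residues. The method is approximate Chinese remaindering, as used by Brönnimann–Emiris–Pan–Pion [7] and, for straight-line programs, by Allender–Bürgisser–Kjeldgaard-Pedersen–Miltersen [1]. We include a proof because we need simultaneous time and space bounds.

**Lemma 2** *Let $y$ be an integer with $|y|<2^B$. Suppose that a deterministic procedure, given an odd prime $q\le Q$, either returns $y\bmod q$ or declines, using time $\tau$ and space $\sigma$. If it answers for at least $B+2$ of these primes, then the sign of $y$ can be found in time $\tau Q^{\mathrm O(1)}$ and space $\mathrm O(\sigma+\log Q)$.*

*Proof.* Let $q_1,\dots,q_r$ be the primes for which the procedure answers, and let $\Pi>2^{B+2}$ be their product. We store neither $\Pi$ nor the list of primes, but regenerate the list whenever it is needed. For $0\le k\le Q^2$, define

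$$\theta_k=2^ky/\Pi,\qquad c_{k,i}=2^ky\,(\Pi/q_i)^{-1}\bmod q_i .$$

Each $c_{k,i}$ can be computed within the stated bounds. By the Chinese remainder theorem, $\sum_i c_{k,i}/q_i\equiv\theta_k\pmod1$. Add these fractions with $\lceil\log r\rceil+5$ binary places, and reduce the sum modulo 1 to a number $\tilde\theta_k\in[-1/2,1/2)$. Whenever $|\theta_k|<1/4$, we have $|\tilde\theta_k-\theta_k|\le1/32$.

Run through $k=0,1,\dots,Q^2$ and stop when $|\tilde\theta_k|\ge1/16$. Initially $|\theta_0|<1/4$. If $|\theta_k|<1/4$ and we do not stop, then $|\theta_k|<3/32$, and so $|\theta_{k+1}|<1/4$. The error bound therefore holds throughout. If we stop, $\tilde\theta_k$ has the sign of $y$. If we never stop, then $y=0$, because $\Pi\le2^{Q^2}$. ∎

The next theorem applies to algorithms for any problem. To use it, we precede the algorithm by steps that build its numerical input.

**Theorem 3** *Let $T,B\ge2$ be given. Suppose that an arithmetic algorithm starts with no registers, takes at most $T$ steps, and creates only integers of absolute value below $2^B$. Then an ordinary Turing machine can compute its output in time $(TB)^{\mathrm O(1)}$ and working space $\mathrm O(T\log(TB))$.*

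*Proof.* Simulate the tape directly. For each register, store only its operation and the indices of its operands. To answer a sign query, apply Lemma 2 with the following procedure. Given a prime $q$, evaluate all registers modulo $q$ in order of creation, and decline if some divisor has residue zero.

All residues computed before declining are correct, since the divisions are exact. Thus a declined prime divides one of at most $T$ nonzero integers of absolute value below $2^B$. At most $TB$ primes are declined, so the first $TB+B+2$ odd primes suffice, and we can take $Q=(TB)^{\mathrm O(1)}$. The procedure stores at most $T$ residues. ∎

## 4 Lower Bound for Three Machines

We reduce 3-coloring to $(\mathrm F_3)$ so that the numbers are exponential only in the width. The reduction passes through a problem with two sequences of partial sums. Given integers $\alpha_t,\alpha'_t,e_t,e'_t$ $(t=1,\dots,\nu)$ and $g$, put $A_t(x)=\sum_{i\le t}\alpha_ix_i$ and $A'_t(x)=\sum_{i\le t}\alpha'_ix_i$. We ask for $x\in\{0,1\}^\nu$ satisfying

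$$(\mathrm{PS})\qquad A_t(x)\le e_t,\quad A'_t(x)\le e'_t\quad(t=1,\dots,\nu),\qquad A_\nu(x)+A'_\nu(x)\ge g .$$

The two sums take turns: one carries the coloring of a bag while the other is tested. The last inequality forces all these tests to be tight. This last idea is the controlling counter technique of Czerwiński–Orlikowski [10].

**Lemma 4** *From a graph with a path decomposition of width $s$, of total length $N$, we can construct in polynomial time an instance of $(\mathrm{PS})$ that is feasible if and only if the graph is 3-colorable. It has $s\le\nu\le N^{\mathrm O(1)}$, and its numbers have absolute value at most $2^{\mathrm O(s)}N^{\mathrm O(1)}$.*

*Proof.* Delete empty bags, and repeat bags so that each edge can be assigned its own bag containing both its ends. Let the bags be $Y_1,\dots,Y_R$, and put $Y_0=\emptyset$. Block $r$ consists of 0-1 variables $x_{r,v,c}$ for $v\in Y_r$ and $c\in\{1,2,3\}$, and three slack variables $x_{r,c}$. Its equations are

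$$\begin{aligned}
x_{r,v,1}+x_{r,v,2}+x_{r,v,3}-1&=0&&(v\in Y_r),\\
x_{r,v,c}-x_{r-1,v,c}&=0&&(v\in Y_r\cap Y_{r-1},\ c=1,2,3),\\
x_{r,u,c}+x_{r,v,c}+x_{r,c}-1&=0&&(uv\text{ assigned to }Y_r,\ c=1,2,3).
\end{aligned}$$

The whole system has a 0-1 solution exactly when the graph is 3-colorable.

Block $r$ has at most $4s+7$ equations. Multiply their left sides by $1,3,3^2,\dots$ and add them to obtain an affine function $E_r(x)$. Each left side lies in $\{-1,0,1,2\}$, so it is divisible by 3 only if it is zero. Hence $E_r(x)=0$ if and only if all equations of block $r$ hold. Note that $E_r$ involves only blocks $r-1$ and $r$. Define

$$F_r=E_r+E_{r-2}+E_{r-4}+\cdots,\qquad F=F_1+\dots+F_R .$$

All $E_r(x)$ vanish if and only if all $F_r(x)$ do. Let $\varphi$ be the sum of the absolute values of the coefficients of the variables in $F$, and put

$$H=(2\varphi+1)\sum_{r\text{ odd}}E_r+F,\qquad H'=\sum_{r\text{ even}}E_r .$$

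Number the variables $x_1,\dots,x_\nu$ block by block. Let $\alpha_t$ and $\alpha'_t$ be the coefficients of $x_t$ in $H$ and $H'$.

Let $t$ be the last index of block $r$. The functions $E_r,E_{r-2},\dots$ involve only $x_1,\dots,x_t$, while $E_{r+2},E_{r+4},\dots$ involve none of these variables. If $r$ is odd, it follows that

$$A_t(x)=(2\varphi+1)\bigl(F_r(x)-F_r(\mathbf 0)\bigr)+\theta\quad\text{with }|\theta|\le\varphi .$$

Set $e_t=\varphi-(2\varphi+1)F_r(\mathbf 0)$. Since $F_r(x)$ is an integer, $A_t(x)\le e_t$ is equivalent to $F_r(x)\le0$. If $r$ is even, then $A'_t(x)=F_r(x)-F_r(\mathbf 0)$, and setting $e'_t=-F_r(\mathbf 0)$ has the same effect. Set all remaining bounds to $\sum_t(|\alpha_t|+|\alpha'_t|)$, so that they always hold.

Finally, let $g=-H(\mathbf 0)-H'(\mathbf 0)$. The last inequality of $(\mathrm{PS})$ becomes $H(x)+H'(x)\ge0$. Now $H+H'$ is a combination of $F_1,\dots,F_R$ in which every coefficient is positive. Therefore $x$ satisfies $(\mathrm{PS})$ exactly when all $F_r(x)$ are zero. The size bounds follow from the construction. ∎

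Next we realize each variable by six jobs. Bringmann–Dürr–Węgrzycki [5] used deadlines to force groups of jobs to spread evenly over the machines. We also need to test individual machines at intermediate times, and we do so with staggered long jobs.

**Lemma 5** *For fixed $m\ge3$, an instance of $(\mathrm{PS})$ can be transformed in polynomial time into an equivalent instance of $(\mathrm F_m)$ with $\nu\le n=\mathrm O(\nu)$. Its total processing time $P$ is polynomial in $\nu$ and the largest absolute value in the given instance.*

*Proof.* First let $m=3$. Put

$$Z=|g|+\sum_t\bigl(|\alpha_t|+|\alpha'_t|+|e_t|+|e'_t|\bigr),\qquad M=2Z+1,\qquad G=2224M\nu .$$

Stage $t$ $(t=1,\dots,\nu)$ has six *short* jobs with decimal *codes* $10,11,100,101,1000,1001$. The length of a short job is $M$ times its code, except that we add $\alpha_t$ for code 101 and $\alpha'_t$ for code 10. All six have deadline $(3t+1)G-1$. The codes sum to 2223, so the total length of all short jobs is less than $G$.

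Let $(c_1,c_2,c_3)=(1101,1011,111)$, which also sum to 2223. Define $u_{t,i}=Mtc_i+z_{t,i}$, where

$$z_{t,1}=e_t,\quad z_{t,2}=e'_t,\quad z_{t,3}=Z\ \ (t<\nu),\quad z_{\nu,3}=\sum_{t}(\alpha_t+\alpha'_t)-g .$$

Then $|z_{t,i}|\le Z$ and $0<u_{t,i}<G$. Put $u_{0,i}=0$. For each $k=3t+i$ with $0\le t\le\nu$ and $1\le i\le3$, create a *long* job $k$ with length $\min\{k,3\}G$ and deadline $kG+u_{t,i}$.

Suppose that a schedule meets all deadlines. Delete the short jobs and close all gaps. Long job $k$ now ends at a multiple of $G$ that is at most $kG$. Long jobs 1, 2 and 3 must start at time zero on distinct machines, which we number accordingly. Further long jobs on machine $i$ end at times $(i+3)G,(i+6)G,\dots$. These times are at least $4G$ and are distinct over all machines. By induction on $k$, long job $k$ ends exactly at $kG$. In particular, long job $3t+i$ is on machine $i$.

In the original schedule, long job $3t+i$ ends no earlier than $(3t+1)G$. It therefore follows all short jobs of stages $1,\dots,t$ on its machine. Its deadline gives, for all $t$ and $i$,

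$$\text{the short jobs of stages }1,\dots,t\text{ on machine }i\text{ have total length at most }u_{t,i}. \tag{2}$$

Conversely, take an assignment of the short jobs that satisfies (2). On machine $i$, place the jobs of stage $t$ between long jobs $3(t-1)+i$ and $3t+i$. The long jobs are on time by (2), and the short jobs of stage $t$ end before $3tG+G$. Thus the instance is feasible exactly when (2) can be satisfied.

Assume (2), and let $\gamma_{t,i}$ be the sum of the codes of the jobs counted there. Then $M\gamma_{t,i}-Z\le Mtc_i+Z$, so $\gamma_{t,i}\le tc_i$. Both sides sum to $2223t$ over $i$, so equality holds. Hence the codes that any single stage puts on machine $i$ sum to $c_i$. No carries occur when codes of one stage are added, and reading off the digits leaves exactly two distributions:

| | machine 1 | machine 2 | machine 3 |
|---|---|---|---|
| $x_t=0$ | 100, 1001 | 11, 1000 | 10, 101 |
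| $x_t=1$ | 101, 1000 | 10, 1001 | 11, 100 |

For the assignment given by any $x\in\{0,1\}^\nu$, the three totals in (2) are

$$Mtc_1+A_t(x),\qquad Mtc_2+A'_t(x),\qquad Mtc_3+\sum_{l\le t}(\alpha_l+\alpha'_l)(1-x_l).$$

So (2) holds if and only if $x$ satisfies $(\mathrm{PS})$.

For $m>3$, add $m-3$ jobs whose length and deadline are both $(3\nu+4)G$. Each of them needs a machine to itself. ∎

Lemmas 4 and 5 produce instances with $n=N^{\mathrm O(1)}$ and $P=2^{\mathrm O(s)}N^{\mathrm O(1)}$. Together with Lemma 1, this proves our first lower bound.

**Theorem 6** *Assume the slice-wise polynomial space conjecture. For fixed $m\ge3$, no algorithm solves $(\mathrm F_m)$ in time $(nP)^{\mathrm O(1)}$ and space $(n+\log P)^{\mathrm O(1)}$.* ∎

We now move the data into exponents. Given an instance of $(\mathrm F_m)$ and an integer $\kappa\ge1$, put $X=2^\kappa$ and define an instance of $(\mathrm D_m)$ by

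$$a_j=X^{P-d_j+p_j},\qquad b_j=X^{p_j}-1. \tag{3}$$

Its length satisfies $n\le L\le6\kappa nP$. Given a schedule $S$ for it, reverse the sequence on each machine and regard the result as a schedule for $(\mathrm F_m)$. Let $C_j$ be the completion times in this reversed schedule, and put $\Delta(S)=\max_j(C_j-d_j)$.

**Lemma 7** *Every schedule $S$ satisfies $X^{P+\Delta(S)}\le C(S)\le nX^{P+\Delta(S)}$. The same bounds hold for the sum of the finishing times of the machines.*

*Proof.* On a machine with sequence $j_1,\dots,j_k$, we have $C_{j_i}=p_{j_i}+\dots+p_{j_k}$. So the term of job $j$ in (1) is $X^{P+C_j-d_j}$. Both quantities lie between the largest of these $n$ terms and their sum. ∎

**Theorem 8** *Assume the slice-wise polynomial space conjecture. Fix $m\ge3$, $0<\eta<1$ and an admissible function $h$. No arithmetic algorithm with registers of $L^{\mathrm O(1)}$ bits approximates $(\mathrm D_m)$ within ratio $2^{L^{1-\eta}}$ in $n^{\mathrm O(1)}L^{1/h(L)}$ steps. In particular, $(\mathrm D_m)$ has an FPTAS but no strongly polynomial FPTAS.*

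*Proof.* Suppose that such an algorithm exists. Given a graph with a path decomposition of width $s$, construct an instance of $(\mathrm F_m)$ by Lemmas 4 and 5. Consider instance (3) with

$$K=6nP,\qquad\kappa=(2K)^{\lceil1/\eta\rceil}.$$

Since $\kappa^\eta\ge2K$, we have $L^{1-\eta}\le\kappa^{1-\eta}K\le\kappa/2$. Also $\log n<\kappa/2$. Hence $n2^{L^{1-\eta}}<X$.

If the deadlines can be met, the optimal makespan is at most $nX^P$ by Lemma 7. The algorithm then returns a schedule $S$ with $C(S)<X^{P+1}$, and Lemma 7 gives $\Delta(S)\le0$. If they cannot be met, every schedule has $\Delta(S)>0$. So we can decide 3-colorability by computing $\Delta(S)$, which takes time polynomial in $N$.

It remains to obtain $S$ in small space. Build the numbers (3) in registers by repeated squaring, which takes $N^{\mathrm O(1)}$ steps, and then run the algorithm. We have $s\le n\le L\le2^{\mathrm O(s)}N^{\mathrm O(1)}$, and hence $h(L)\ge h(s)$. The whole computation thus satisfies the hypotheses of Theorem 3 with

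$$T=2^{\mathrm O(s/h(s))}N^{\mathrm O(1)},\qquad B=2^{\mathrm O(s)}N^{\mathrm O(1)} .$$

Its simulation takes time $2^{\mathrm O(s)}N^{\mathrm O(1)}$ and space $2^{\mathrm O(s/h(s))}N^{\mathrm O(1)}$, contradicting Lemma 1.

For the last assertion, a strongly polynomial FPTAS run with $\varepsilon=1/2$ would be an algorithm of the excluded kind. ∎

The choice $h(L)=\lceil\sqrt{\log(L+2)}\,\rceil$ shows that $(n+\log L)^{\mathrm O(1)}$ steps do not suffice either.

The result carries over to a single machine that may be stopped at most twice for instantaneous maintenance. Here job $j$ takes $a_j+b_jt$ time units, where $t$ is measured from the last maintenance, or from time zero if there has been none. The makespan is a sum of three expressions (1). The FPTAS of Section 2 applies to this sum, and so does Lemma 7.

**Corollary 9** *Makespan minimization on one machine with two maintenance stops has an FPTAS. Under the slice-wise polynomial space conjecture, the lower bound of Theorem 8 holds for it.* ∎

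Theorem 3 does not cover unrestricted division with remainder or greatest common divisors. For these operations we obtain a weaker statement from the strong exponential time hypothesis (SETH). Under SETH, $(\mathrm F_m)$ cannot be solved in time $2^{o(n)}P^{m-1-\zeta}$ for any $\zeta>0$ [5, Theorem 1.2 and Section 2.3].

**Proposition 10** *Assume SETH, and fix $m\ge3$ and $0<\zeta<1$. No 2-approximation algorithm for $(\mathrm D_m)$ takes $n^{\mathrm O(1)}$ steps on registers of $n^{\mathrm O(1)}L^{m-1-\zeta}$ bits, even if division with remainder and greatest common divisors count as single steps.*

*Proof.* Write out instance (3) with $\kappa=\lceil\log n\rceil+2$, so that $X>2n$ and $L=\mathrm O(nP\log 2n)$. By Lemma 7, a 2-approximate schedule decides $(\mathrm F_m)$. Each permitted operation on $B$-bit integers takes time $B(\log B)^{\mathrm O(1)}$. The total time would be $n^{\mathrm O(1)}P^{m-1-\zeta/2}$. ∎

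## 5 Polynomial Space Algorithm for Two Machines

Problem $(\mathrm{PS})$ has two sequences of partial sums. We now show that a single sequence can be handled in small space. Given integers $v_t$ and $\ell_t\le u_t$ $(t=1,\dots,n)$, put $y_t(x)=\sum_{i\le t}v_ix_i$. We ask for $x\in\{0,1\}^n$ such that

$$\ell_t\le y_t(x)\le u_t\qquad(t=1,\dots,n). \tag{4}$$

Let $U\ge2$ be an integer bounding $\sum_t|v_t|$ and all $|u_t|$ and $|\ell_t-1|$.

Like Beigel–Reingold–Spielman [3], we replace thresholds by rational functions. We choose them to have degree one in an exponential of the partial sum. Truncating a generating function then turns into a recurrence between its values at two points. Put $\lambda=4^{n+2}$ and $\mu=\lambda^2$, and define

$$c_u=\lambda^{-2u-1},\qquad\sigma_u(y)=\frac1{1+c_u\mu^y},\qquad\phi_t=\sigma_{u_t}-\sigma_{\ell_t-1},$$

$$G_t(z)=\sum_{x\in\{0,1\}^t}z^{y_t(x)}\prod_{i\le t}\phi_i(y_i(x)),\qquad G_0(z)=1 .$$

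**Lemma 11** *System (4) is feasible if and only if $G_n(1)>1/2$.*

*Proof.* For integers $y\le u$ we have $1-1/\lambda<\sigma_u(y)<1$. For integers $y>u$ we have $0<\sigma_u(y)<1/\lambda$. Moreover, $\sigma_u(y)$ increases with $u$. So $\phi_t(y)$ lies in $[0,1]$ and is within $2/\lambda$ of the indicator of $[\ell_t,u_t]$. Consequently $G_n(1)$ differs from the number of solutions by at most $2^n\cdot2n/\lambda<1/2$. ∎

**Lemma 12** *For every prime $q\equiv3\pmod4$, the residue of $G_n(1)$ modulo $q$ is defined. It can be computed in time $(nq\log U)^{\mathrm O(1)}$ and space $\mathrm O(n\log(qU))$.*

*Proof.* Every power of $\lambda$ is a nonzero square modulo $q$, whereas $-1$ is not a square. So no denominator $1+c_u\mu^y$ vanishes, and we may work in the field of $q$ elements.

Let $K_t(z)=(1+z^{v_t})G_{t-1}(z)$. For $u\in\{u_t,\ell_t-1\}$, obtain $G_{t,u}$ from $K_t$ by multiplying the coefficient of each $z^y$ by $\sigma_u(y)$. Then $G_t=G_{t,u_t}-G_{t,\ell_t-1}$, and comparing coefficients gives

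$$G_{t,u}(z)+c_uG_{t,u}(\mu z)=K_t(z). \tag{5}$$

The number $q'=(q-1)/2$ is odd, so $\mu^{q'}=1$ and $(-c_u)^{q'}=-1$. Substitute $z=\mu^k$ in (5), multiply by $(-c_u)^k$, and sum over $k=0,\dots,q'-1$. The left side telescopes, and we get

$$2G_{t,u}(1)=\sum_{k=0}^{q'-1}(-c_u)^kK_t(\mu^k). \tag{6}$$

For $t=1,\dots,n$, we compute the two values $G_{t,u}(1)$ from those of earlier rounds as follows.

**step 0** Set $z=1$, and make working copies of the values $G_{i,u}(1)$ for all $i<t$.

**step 1** From the working values $G_{i,u}(z)$, compute $K_1(z),\dots,K_t(z)$. Add the current term to each of the two sums (6).

**step 2** Use (5) to replace each working value $G_{i,u}(z)$ by $G_{i,u}(\mu z)$, and replace $z$ by $\mu z$. If fewer than $q'$ terms have been added, return to step 1.

**step 3** Divide the two sums by 2 and store them.

Each of the $n$ rounds has $q'$ iterations, and only $\mathrm O(n)$ residues are stored at any time. ∎

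**Theorem 13** *Feasibility of (4) can be decided in time $(nU)^{\mathrm O(1)}$ and space $\mathrm O(n\log(nU))$. Consequently, $(\mathrm F_2)$ can be solved in pseudopolynomial time and polynomial space. The minimum weighted number of tardy jobs on one machine can be computed within the same resources.*

*Proof.* Put $D=\prod_{e=1}^{4U+1}(1+\lambda^e)$. For $|y|,|u|\le U$, the number $D\sigma_u(y)$ is an integer. Hence $D^n(2G_n(1)-1)$ is an integer of $\mathrm O(n^2U^2)$ bits. By Lemma 11, it is positive exactly when (4) is feasible.

Apply Lemma 2 to this integer, declining all primes that are not congruent to 3 modulo 4. For the other primes, use Lemma 12 and compute $D\bmod q$ directly. By the prime number theorem for arithmetic progressions, $Q=(nU)^{\mathrm O(1)}$ suffices. This proves the first assertion.

For $(\mathrm F_2)$, index the jobs by non-decreasing deadlines. Each machine may be assumed to follow this order. Let $x_j=1$ mean that job $j$ is on the first machine. All deadlines are met exactly when (4) holds with $v_j=p_j$, $u_j=d_j$ and $\ell_j=p_1+\dots+p_j-d_j$. If some $\ell_j$ exceeds $u_j$, we reject at once.

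For the tardy jobs problem, use the same order, and let $W$ be the sum of the nonnegative integer weights $w_j$. Take $v_j=(W+1)p_j+w_j$, $\ell_j=0$ and $u_j=(W+1)d_j+W$. The solutions of (4) are the sets of jobs that can all be early, and the weight of such a set is $y_n(x)\bmod(W+1)$. Append a variable with $v_{n+1}=0$, and try each value $\ell_{n+1}=u_{n+1}$ from $0$ to $\sum_jv_j$. The largest remainder modulo $W+1$ among the feasible values is the largest early weight. ∎

## 6 Conclusion

Under the slice-wise polynomial space conjecture, scheduling deteriorating jobs on three machines has an FPTAS but no strongly polynomial approximation algorithm with ratio $2^{L^{1-\eta}}$. The reason is that such an algorithm would let dynamic programming on path decompositions run without its table. Theorem 3 makes this argument available for other problems whose data can simulate such a dynamic program in their exponents.

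Two questions remain. The first is whether $(\mathrm D_2)$ has a strongly polynomial FPTAS; by Theorem 13, our route through $(\mathrm F_m)$ cannot exclude one. The second is whether unrestricted rounding helps when numbers of arbitrary polynomial length are allowed.
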